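# Seriation, Unimodal Matrices, and Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, from one noisy observation of each entry, of an $n\times m$ matrix whose columns become unimodal after an unknown permutation of its rows. We present two polynomial-time algorithms which together have mean squared error $n^{-2/3}+m^{-1}+\max\{n,m\}^{-1/2}$, up to a subpolynomial factor. Under the planted clique conjecture, we show that no polynomial-time algorithm improves on this by a polynomial factor, whatever the shape of the matrix. Under that assumption, this establishes the computational gap conjectured by Flammarion, Mao and Rigollet, and locates it exactly: when $m=n^\alpha$, the minimax exponent is attainable in polynomial time if and only if $\alpha\le 1/2$ or $\alpha\ge 4/3$. We apply the lower bound to show that singular value thresholding has the best polynomial-time exponent for square matrices of permutation rank two.

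## 1 Introduction

In the statistical seriation model of Flammarion, Mao and Rigollet [7], $n$ items are arranged in a hidden order, and each of $m$ features rises and then falls along that order. The learner sees the matrix of feature values, which lie in $[0,1]$, with its rows shuffled and with standard Gaussian noise added to each entry. It must estimate this matrix, and is charged the mean squared error per entry.

Flammarion et al. showed that the minimax risk is
$$n^{-2/3}+\frac1m$$
up to logarithmic factors, and that it is attained by a least squares estimator that searches over all orders. They conjectured that this rate cannot in general be attained efficiently. For the special case of increasing columns, Pilliat, Carpentier and Verzelen [16] later showed that there is no such gap. For unimodal columns, the best polynomial-time guarantee known to us is the rate
$$\frac{1}{\sqrt{\min\{n,m\}}},$$
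which follows from the usual analysis of singular value thresholding [3, 17].

We first give an algorithm whose risk is
$$\frac1m+\frac1{\sqrt n}$$
up to logarithmic factors. It repeatedly improves an estimate, and its analysis rests on a decomposition of the error of an arbitrary estimate. Among rows that the estimate regards as similar, the true variation has two parts. One is monotone, and is found by principal component analysis. The other is confined to the features that peak nearby, and behaves like a family of disjoint planted blocks. These are found with a semidefinite program.

Next, by another method, we obtain risk
$$n^{-2/3}+\frac1{\sqrt m}$$
up to a subpolynomial factor. Neither upper bound relies on a conjecture. The first reaches the minimax rate when $m\le\sqrt n$, and the second when $m\ge n^{4/3}$.

Finally, we prove that a polynomial-time algorithm with risk $\max\{n,m\}^{-1/2-\epsilon}$ would refute the planted clique conjecture. Under that conjecture, the polynomial-time rate for every shape is therefore
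$$n^{-2/3}+\frac1m+\frac{1}{\sqrt{\max\{n,m\}}}.$$
The same lower bound shows that the distance between the minimax rate and the rate of singular value thresholding, in the permutation-rank model of Shah, Balakrishnan and Wainwright [19], is unavoidable already at rank two.

The closest earlier lower bounds are of two kinds. Bounds against low-degree polynomials are known for Toeplitz and related seriation models [1, 6] and for block models [12]. Reductions from planted clique and its hypergraph version are known to limit how well an efficient algorithm can *adapt* to simple permuted monotone arrays [18, 15]. Our bound concerns the worst-case risk, and applies to all polynomial-time algorithms.

## 2 Definitions

### 2.1 Definitions for the seriation model

A sequence is *unimodal* if it is nondecreasing up to some index, called a *mode*, and nonincreasing from there on. Let $\mathcal C_{n,m}$ be the set of matrices in $[0,1]^{n\times m}$ for which some permutation of the rows makes every column unimodal. An estimator receives $M\in\mathcal C_{n,m}$ plus a matrix of independent $\mathcal N(0,1)$ variables, and outputs $\hat M$. Its *risk* is
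$$\sup_{M\in\mathcal C_{n,m}}\frac{1}{nm}\,\mathbf E\|\hat M-M\|^2 .$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Row $a$ of $M$ is $M_a$, and $M_G$ is the submatrix on a set $G$ of rows. For a nonempty set $I$, let $u_I=\mathbf 1_I/\sqrt{|I|}$.

Throughout, $N=\max\{n,m\}$, $L=\lceil\log_2N\rceil+2$, and $C$ is an absolute constant that may change from line to line. In the analyses, though not in the algorithms, the rows are numbered in the hidden order. Then
$$\sum_{a<n}\|M_{a+1}-M_a\|_1\le 2m. \tag{1}$$

### 2.2 Definitions relating to computation

Algorithms are randomized, and may use real arithmetic, Gaussian random variables and singular value decompositions.

In the *planted clique problem* with parameters $(v,\kappa)$, a test must distinguish a uniformly random graph on $v$ vertices from one in which a uniformly random set of $\kappa$ vertices has been made a clique. The *planted clique conjecture* states that, for every $\delta>0$, no polynomial-time test has both error probabilities tending to zero along a sequence of parameters with $v\to\infty$ and $\kappa\le v^{1/2-\delta}$.

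### 2.3 Dyadic intervals

A *dyadic interval* is a set $\{i2^k+1,\dots,(i+1)2^k\}$. Every interval of positive integers is a disjoint union of dyadic intervals, with at most two of each length.

### 2.4 Copies of the data

Given the data $Y$ and an integer $T$, draw independent standard Gaussian matrices $Z_1,\dots,Z_T$, with average $\bar Z$. The matrices $Y+\sqrt T(Z_t-\bar Z)$ are independent, and each is $M$ plus independent $\mathcal N(0,T)$ noise. We call them *copies*. A copy is *fresh* if it has not yet been used.

Let $\tau=c_0\sqrt{TL}$, and let $Z$ be the noise in a fresh copy. Suppose that a matrix $W$, a vector $w$ with $\|w\|\le1$, and a set $G$ of rows are determined by $M$ and the earlier copies. By standard Gaussian tail bounds, each of
$$|\langle Z,W\rangle|\le\tfrac\tau2\|W\|,\qquad \|Zw\|\le\tau\sqrt n,\qquad \|Z_G\|_{\rm op}^2\le\tau^2(|G|+m) \tag{2}$$
fails with probability at most $e^{-c_1L}$, where $c_1$ can be made as large as we like by increasing the constant $c_0$. The same is true of
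$$\Big|\sum_j(\zeta_j^2-2T)\Big|\le\tau^2\sqrt m \tag{3}$$
for a sum over at most $m$ independent $\mathcal N(0,2T)$ variables $\zeta_j$.

Each of our analyses uses $e^{O(L)}$ instances of (2) and (3). All outputs are truncated to $[0,1]$, so the event that some instance fails adds at most $1/(nm)$ to the risk. We therefore assume that they all hold.

## 3 Estimation of tall matrices

This section proves the bound that we use when $m\le n$. We have not tried to reduce the power of the logarithm.

**Theorem 1.** *There is a polynomial-time estimator whose risk, for all $n$ and $m$, is at most*
$$CL^{31}\left(\frac1m+\frac1{\sqrt n}\right).$$

The estimator starts from $\hat M=0$ and works in rounds. In each round it builds a dictionary of directions and moves every row along the best of them, as in matching pursuit [14].

Fix a round, and write
$$R=M-\hat M,\qquad E=\|R\|^2,\qquad B=n+m\sqrt n .$$
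Subtracting $\hat M$ from a fresh copy gives a *fresh residual*, which is $R$ plus noise. A *radius* is a power of two between $1$ and the least power of two that is at least $\sqrt m$. Let $t_0=\lceil c_2L^4\rceil$, for a constant $c_2$ chosen below. The round has three steps.

**Grouping.** For each radius $r$ separately, start with all the rows and repeat the following as long as possible. Find a remaining row $c$ such that at least $\sqrt n$ remaining rows $a$ have $\|\hat M_a-\hat M_c\|\le3r$. Remove those rows, and call them a *group* with radius $r$ and *center* $c$. The groups of one radius are disjoint, and there are at most $\sqrt n$ of them.

**Building the dictionary.** The dictionary $Q\subseteq\mathbf R^m$ contains three kinds of vectors.

(a) The nonzero differences $\hat M_c-\hat M_a$, scaled to have norm one.

(b) For each group $G$, a top right singular vector $q_G$ of the restriction to $G$ of a fresh residual. One residual serves for all groups.

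(c) For each power of two $b\le m$, the vectors produced as follows. Let $\mathcal S_b$ be the set of symmetric positive semidefinite $m\times m$ matrices with entries in $[0,1/b]$ and row sums at most $1$. Set $A_0=\mathrm{Id}$. For $t=0,\dots,t_0-1$, take fresh residuals $R',R''$, and find $S_t\in\mathcal S_b$ maximizing
$$\big\langle S,\ (R'A_t)^{\mathsf T}(R''A_t)\big\rangle$$
to within $1$. Put the columns of $\sqrt b\,A_tS_t$ in $Q$, and set $A_{t+1}=A_t(\mathrm{Id}-S_t)$.

Every $S\in\mathcal S_b$ has eigenvalues in $[0,1]$ and columns of squared norm at most $1/b$. Hence $\|A_t\|_{\rm op}\le1$, and every member of $Q$ has norm at most $1$.

**Updating.** Take a fresh residual $R'$. For each row $a$, choose $q\in Q$ maximizing $|\langle R'_a,q\rangle|$, add $\langle R'_a,q\rangle q$ to $\hat M_a$, and truncate the entries to $[0,1]$.

We measure the quality of the dictionary by
$$g_a=\max_{q\in Q}|\langle R_a,q\rangle|,\qquad \Gamma=\sum_a g_a^2 .$$

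**Lemma 2.** *After the update, the squared error is at most $E-\Gamma/2+5n\tau^2$.*

**Proof:** Let $q$ be the vector chosen for row $a$, and write $z=\langle R'_a,q\rangle=\langle R_a,q\rangle+\zeta$. By (2), $|\zeta|\le\tau$ and $g_a\le|\langle R_a,q\rangle|+2\tau$. Therefore
$$\|R_a-zq\|^2\le\|R_a\|^2-2z\langle R_a,q\rangle+z^2=\|R_a\|^2-\langle R_a,q\rangle^2+\zeta^2\le\|R_a\|^2-g_a^2/2+5\tau^2 .$$
Truncation cannot increase the error. ∎

It remains to show that $\Gamma$ is a sizable fraction of $E$. We need two facts about shapes. The first expresses the rapid decay of the singular values of a monotone matrix; related bounds are used in [17, 11, 16].

**Lemma 3.** *Suppose $P$ has $k\le n$ rows, each of norm at most $\rho$, and each column of $P$ is either nondecreasing or nonincreasing. Then $\|P\|_*\le2L\rho\sqrt k$.*

**Proof:** Number the rows from $0$, and form $P^{(i)}$ by replacing row $a$ with row $2^i\lfloor a/2^i\rfloor$. Then $P^{(0)}=P$. If $2^i\ge k$, all rows of $P^{(i)}$ are equal, so its nuclear norm is at most $\rho\sqrt k$.

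The difference $P^{(i)}-P^{(i+1)}$ is a sum of at most $k/2^i$ matrices of rank one. Each repeats an increment $w$ of $P$ on at most $2^i$ rows. These increments are taken over disjoint ranges, so monotonicity gives $\sum\|w\|^2\le\|P_{k-1}-P_0\|^2\le4\rho^2$. By the Cauchy–Schwarz inequality,
$$\|P^{(i)}-P^{(i+1)}\|_*\le 2^{i/2}\sum\|w\|\le2\rho\sqrt k .$$
Sum over the at most $L-2$ values of $i$ with $2^i<k$. ∎

**Lemma 4.** *Let $f\in\mathbf R^k$ be nonnegative and unimodal, with $k\le n$. Suppose $\rho\ge0$, and $w\in\mathbf R^k$ has $\langle u_I,w\rangle\le\rho$ for every dyadic interval $I\subseteq\{1,\dots,k\}$. Then $\langle f,w\rangle\le7\sqrt L\,\rho\|f\|$.*

**Proof:** For $y\ge0$, the set $\{a:f_a>y\}$ is an interval, say of length $\ell(y)$. Splitting it into dyadic intervals shows that the sum of $w$ over it is at most
$$\frac{2\rho\sqrt{\ell(y)}}{1-2^{-1/2}}\le7\rho\sqrt{\ell(y)}.$$
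Integrating this sum over $y$ gives $\langle f,w\rangle$. If $f_{(1)}\ge f_{(2)}\ge\cdots$ are the entries of $f$, then
$$\int_0^\infty\sqrt{\ell(y)}\,dy=\sum_i f_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\frac{f_{(i)}}{\sqrt i}\le\sqrt L\,\|f\|.\qquad∎$$

Next we show that part (c) of the dictionary finds disjoint blocks. Define $\Theta\ge0$ by
$$\Theta^2=\max\sum_k\big(u_{I_k}^{\mathsf T}Ru_{J_k}\big)^2 .$$
The maximum is over all powers of two $b$, all families of disjoint nonempty sets $I_k$ of rows, and all families of disjoint sets $J_k$ of exactly $b$ columns. The proof is an energy decrement argument of the kind used by Frieze and Kannan [8].

**Lemma 5.** $\ \Theta^2\le 6E/t_0+2t_0^2\,\Gamma+10\,t_0\tau^2B$.

**Proof:** Fix $b$ and the sets attaining the maximum, and consider the matrices $A_t,S_t$ computed for this $b$. Let $K_t=(RA_t)^{\mathsf T}(RA_t)$, and let $w_j$ be column $j$ of $RA_t$.

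By (2), entry $(j,j')$ of $(R'A_t)^{\mathsf T}(R''A_t)$ differs from that of $K_t$ by at most $\tau\|w_j\|+\tau\|w_{j'}\|+\tau^2\sqrt n$. Also $\sum_j\|w_j\|^2\le E$. So for every $S\in\mathcal S_b$, the objective in (c) differs from $\langle S,K_t\rangle$ by at most
$$\eta=2\tau\sqrt{mE}+\tau^2m\sqrt n\le E/t_0+2t_0\tau^2B .$$

Since $(\mathrm{Id}-S_t)^2\preceq\mathrm{Id}-S_t$, we have $\|RA_{t+1}\|^2\le\|RA_t\|^2-\langle S_t,K_t\rangle$. Hence some $t<t_0$ has $\langle S_t,K_t\rangle\le E/t_0$. The matrix $S^*=\sum_ku_{J_k}u_{J_k}^{\mathsf T}$ belongs to $\mathcal S_b$, so for this $t$,
$$\sum_k\big(u_{I_k}^{\mathsf T}RA_tu_{J_k}\big)^2\le\langle S^*,K_t\rangle\le E/t_0+2\eta+1. \tag{4}$$

Now $\mathrm{Id}-A_t=\sum_{s<t}A_sS_s$. The vector $A_sS_su_{J_k}$ is the average of $b$ columns of $\sqrt b\,A_sS_s$, and so it is an average of members of $Q$. Each $q\in Q$ has $(u_{I_k}^{\mathsf T}Rq)^2\le\sum_{a\in I_k}g_a^2$. Because the $I_k$ are disjoint,
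$$\sum_k\big(u_{I_k}^{\mathsf T}R(\mathrm{Id}-A_t)u_{J_k}\big)^2\le t_0^2\,\Gamma. \tag{5}$$
Finally, $\Theta^2$ is at most twice the sum of the left sides of (4) and (5). ∎

The following lemma is the main step. It shows that, once the error is well above $B$, the dictionary and the disjoint blocks together account for a polylogarithmic fraction of it.

**Lemma 6.** $\ E\le CL^4\big(\Gamma+\Theta^2+\tau^2B\big)$, *where $C$ does not depend on $c_2$.*

**Proof:** We may assume $E\ge n$. Let $r(a)$ be the least radius that is at least $\|R_a\|$. Then
$$\sum_ar(a)^2\le n+4E\le5E. \tag{6}$$
Call a row $a$ *covered* if it belongs to a group of radius $r(a)$.

*Uncovered rows.* Fix a radius $r$. By (1), the rows can be split into at most $1+2m/r^2$ intervals, within each of which the rows of $M$ are at $\ell_1$ distance at most $r^2$. Since the entries lie in $[0,1]$, they are then at Euclidean distance at most $r$.

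Two rows of one interval with $r(a)=r(a')=r$ therefore have $\|\hat M_a-\hat M_{a'}\|\le3r$. Since the grouping stopped, each interval contains fewer than $\sqrt n$ uncovered rows with $r(a)=r$. Their total squared error is at most $(r^2+2m)\sqrt n\le6m\sqrt n$. So the uncovered rows contribute at most $6LB$ to $E$.

*A decomposition of the covered rows.* Let $G$ be a group with radius $r$ and center $c$, and suppose $G^\circ=\{a\in G:r(a)=r\}$ is nonempty. Each $a\in G^\circ$ has $\|M_a-\hat M_c\|\le4r$, so any two of these rows of $M$ are within $8r$.

Let $a^-$ and $a^+$ be the first and last elements of $G^\circ$. Split $\{a^-,\dots,a^+\}$ into at most $2L$ dyadic intervals $D$. Call each nonempty set $G^\circ\cap D$ a *cell*, and say that its rows are *assigned* to $D$. Every covered row lies in exactly one cell.

For a dyadic interval $D$, let $\beta_D$ be the coordinatewise minimum of all the rows $M_a$ with $a\in D$. Note that $\beta_D$ does not depend on the group. By unimodality, every row between $a^-$ and $a^+$ is coordinatewise at least $\min\{M_{a^-},M_{a^+}\}$. So for $a$ in the cell $G^\circ\cap D$,
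$$0\le M_a-\beta_D\le\max\{M_a-M_{a^-},\,M_a-M_{a^+}\},$$
and therefore
$$\|M_a-\beta_D\|\le8\sqrt2\,r\le12r. \tag{7}$$

Fix a mode for each column, and let $J_D$ be the set of columns whose mode lies in $D$. Define matrices $P^1,P^2,P^3$, which are zero on the uncovered rows, as follows. For $a\in G^\circ\cap D$, let $P^3_a$ equal $M_a-\beta_D$ on the columns in $J_D$ and zero elsewhere, and let
$$P^1_a=\hat M_c-\hat M_a,\qquad P^2_a=M_a-\hat M_c-P^3_a .$$
These three rows sum to $R_a$, so
$$E\le6LB+\langle R,P^1\rangle+\langle R,P^2\rangle+\langle R,P^3\rangle. \tag{8}$$

*The first inner product.* By part (a) of the dictionary and (6),
$$\langle R,P^1\rangle\le\sum_a3r(a)g_a\le C\sqrt{E\Gamma}.$$

*The second inner product.* On a cell $G^\circ\cap D$, column $j$ of $P^2$ is constant if $j\in J_D$, and is monotone otherwise. By (7), the rows have norm at most $16r$. Apply Lemma 3 to each of the at most $2L$ cells of $G$. By the Cauchy–Schwarz inequality, the rows in $G^\circ$ contribute at most
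$$CL^{3/2}\,r\sqrt{|G^\circ|}\;\|R_G\|_{\rm op}$$
to $\langle R,P^2\rangle$.

If $Z$ is the noise in part (b), then $\|R_G\|_{\rm op}\le\|R_Gq_G\|+2\|Z_G\|_{\rm op}$. So, by (2),
$$\sum_G\|R_G\|_{\rm op}^2\le\sum_G\Big(2\sum_{a\in G}g_a^2+8\tau^2(|G|+m)\Big)\le 2L\Gamma+8L\tau^2B .$$
Together with (6), this gives
$$\langle R,P^2\rangle\le CL^2\sqrt{E(\Gamma+\tau^2B)}.$$

*The third inner product.* Fix a dyadic length $d$, and let $P^{3,d}$ be the part of $P^3$ on the rows assigned to intervals of length $d$. For such an interval $D$, let $X_D$ be the set of all rows assigned to it, from whichever groups, listed in the hidden order. The sets $X_D$ are disjoint, and so are the sets $J_D$. For $j\in J_D$, column $j$ of $P^{3,d}$ vanishes outside $X_D$, and it is nonnegative and unimodal on $X_D$.

Let $\rho_j$ be the largest value of $u_I^{\mathsf T}Re_j$ over the dyadic intervals $I$ of the list $X_D$, and let $I(j)$ attain it. If this value is not positive, or there is no such interval, set $\rho_j=0$ and disregard $j$. By Lemma 4,
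$$\langle R,P^{3,d}\rangle\le7\sqrt L\,\|P^{3,d}\|\Big(\sum_j\rho_j^2\Big)^{1/2}.$$

Fix $I$, and let $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be the values of the columns with $I(j)=I$. For each power of two $b$ not exceeding their number, let $J_{I,b}$ consist of the first $b$ of these columns. Then
$$\sum_{j:I(j)=I}\rho_j^2\le\sum_b b\,\rho_{(b)}^2\le\sum_b\big(u_I^{\mathsf T}Ru_{J_{I,b}}\big)^2 .$$
Once $b$ and $|I|$ are fixed, the sets $I$ are disjoint, and so are the sets $J_{I,b}$. Hence $\sum_j\rho_j^2\le L^2\Theta^2$. Summing over $d$, and using (6) and (7),
$$\langle R,P^3\rangle\le7L^2\|P^3\|\,\Theta\le CL^2\sqrt E\,\Theta .$$

Substituting the three bounds in (8) and solving for $E$ proves the lemma. ∎

**Proof** (of Theorem 1): Substitute Lemma 5 in Lemma 6, and choose $c_2$ so that the resulting coefficient of $E$ on the right is at most $1/2$. This gives, for an absolute constant $c_3$,
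$$E\le c_3\big(L^{12}\Gamma+L^8\tau^2B\big).$$
By Lemma 2, a round replaces $E$ by at most
$$\Big(1-\frac{1}{2c_3L^{12}}\Big)E+6\tau^2B .$$
Initially $E\le N^2$, so after $\lceil4c_3L^{13}\rceil$ rounds we have $E\le CL^{12}\tau^2B$.

Each round uses $O(Lt_0)=O(L^5)$ copies. So $T=O(L^{18})$ suffices, and $\tau^2=O(L^{19})$. Each round takes polynomial time, since the maximization in (c) is a semidefinite program. Dividing by $nm$ completes the proof. ∎

## 4 Better bounds for wide matrices

When there are more columns than rows, it is better to compare rows with one another. In this section we use such comparisons to go below $n^{-1/2}$.

**Theorem 7.** *There is a polynomial-time estimator whose risk, for all $n$ and $m$, is at most*
$$e^{C\sqrt L\ln L}\left(n^{-2/3}+\frac1{\sqrt m}\right).$$

The estimator merges the rows into larger and larger clusters, and thresholds the differences between the mean of a cluster and that of its parent. This is wavelet thresholding [5] on a tree built from the data, as in [9]. Thresholding needs differences that are sparse as well as short, so we compare clusters with a Huber distance.

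Let $h(x)=x^2$ for $|x|\le1$, and $h(x)=2|x|-1$ otherwise. For a vector $w$, let $H(w)=\sum_jh(w_j)$. The function $H$ is convex and even, and for $\lambda\ge1$,
$$H(w)\le2\|w\|_1,\qquad H(\lambda w)\le\lambda^2H(w),\qquad H\Big(\sum_{i=1}^pw^i\Big)\le p\sum_{i=1}^pH(w^i). \tag{9}$$
The last inequality follows from the second and convexity. We will also use
$$|x|\le h(x)\ \text{ if }|x|\ge1,\qquad h(x)\le x^2\le3\tau h(x)\ \text{ if }|x|\le3\tau. \tag{10}$$

For a set $U$ of rows, let $X_U=|U|^{-1/2}\sum_{a\in U}M_a$.

**Lemma 8.** *Given a partition of the rows into sets of equal size, and two fresh copies, one can compute, for all distinct parts $U,V$, a number $d(U,V)$ such that*
$$\tfrac13H(X_U-X_V)-3\tau^2\sqrt m\ \le\ d(U,V)\ \le\ 5\tau H(X_U-X_V)+3\tau^2\sqrt m .$$

**Proof:** Let $w=X_U-X_V$. The copies give $w+\zeta$ and $w+\zeta'$, with independent $\mathcal N(0,2T)$ noise. Let $F=\{j:|w_j+\zeta_j|>2\tau\}$, and define
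$$d(U,V)=\sum_{j\in F}|w_j+\zeta_j|+\sum_{j\notin F}\big((w_j+\zeta'_j)^2-2T\big).$$

By (2), $|\zeta_j|\le\tau$. If $j\in F$, then $|w_j|>\tau\ge1$, and so $h(w_j)/3\le|w_j+\zeta_j|\le2h(w_j)$.

Let $\omega=\sum_{j\notin F}w_j^2$. By (2) and (3), the second sum differs from $\omega$ by at most
$$2\tau\sqrt\omega+\tau^2\sqrt m\le\omega/2+3\tau^2\sqrt m.$$
Every $j\notin F$ has $|w_j|\le3\tau$, so (10) completes the proof. ∎

Let $b=2^{\lceil\sqrt L\rceil}$, and let $k$ be the least nonnegative integer with $b^k\ge n^{2/3}$. Then $k\le\sqrt L+1$. Append zero rows to $M$, with simulated noise, until the number $n'$ of rows is a multiple of $b^k$. This preserves (1), and $n'\le2bn$.

The clusters at level $0$ are the single rows. For $\ell<k$, the clusters at level $\ell+1$ are formed from those at level $\ell$ as follows. Compute the numbers $d(U,V)$ of Lemma 8. Among the remaining clusters, find a *leader* $V$ and $b-1$ other clusters $U$ minimizing $\sum_Ud(U,V)$. Merge this *family* of $b$ clusters, remove it, and repeat. The minimum is found by trying each leader with its $b-1$ nearest neighbors.

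For a cluster $U$ at level $\ell$, let $V(U)$ be the leader of its family. Define
$$\phi(U)=\min_aH\big(X_U-b^{\ell/2}M_a\big),\qquad \Phi_\ell=\sum_U\phi(U),\qquad \Psi_\ell=\sum_UH\big(X_U-X_{V(U)}\big),$$
where the sums are over the clusters at level $\ell$. Let $a(U)$ be a row attaining the minimum in $\phi(U)$. Thus $\Phi_\ell$ measures how far the cluster means have drifted from actual rows, and $\Phi_0=0$. Put $B'=mn^{1/3}+n\sqrt m$.

**Lemma 9.** *For $\ell<k$,*
$$\Psi_\ell\le CL\tau^2(\Phi_\ell+bB')\qquad\text{and}\qquad\Phi_{\ell+1}\le3\Phi_\ell+6\Psi_\ell .$$

**Proof:** Suppose $ib$ clusters remain. Sort them by $a(U)$, cut the list into $i$ consecutive families, and let the cluster with the smallest $\phi$ lead each family. By (9), a member $U$ with leader $V$ satisfies
$$H(X_U-X_V)\le3\phi(U)+3\phi(V)+6b^{\ell/2}\|M_{a(U)}-M_{a(V)}\|_1 .$$
We have $b^{\ell/2}\le n^{1/3}$. So, by (1), the sum of these quantities over all $i$ families is at most $6\Phi_\ell+12bmn^{1/3}$.

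In terms of $d$, the family chosen by the algorithm is at least as good as the average of these families. By Lemma 8, it contributes at most
$$\frac{15\tau}{i}\big(6\Phi_\ell+12bmn^{1/3}\big)+18b\tau^2\sqrt m$$
to $\Psi_\ell$. Summing over $i\le n'/b\le 2n$ gives the first inequality.

For the second, consider a family with leader $V$, and let $\bar X$ be the average of its vectors $X_U$. The merged cluster has vector $\sqrt b\,\bar X$. For every member $U$, the value of $\phi$ on the merged cluster is at most $bH(\bar X-b^{\ell/2}M_{a(U)})$, by (9). Averaging over $U$, it is at most
$$\sum_UH\big(\bar X-b^{\ell/2}M_{a(U)}\big)\le3\sum_U\big(H(\bar X-X_V)+H(X_V-X_U)+\phi(U)\big).$$
By convexity,
$$bH(\bar X-X_V)\le\sum_UH(X_U-X_V). \tag{11}$$
Sum over the families. ∎

**Proof** (of Theorem 7): By Lemma 9 and induction, $\Psi_\ell\le(CL\tau^2)^{\ell+1}bB'$.

For a cluster $U$ at a level $\ell<k$, let $W_U=X_U-\bar X$, where $\bar X$ is the average over its family. By (9) and (11), the sum of $H(W_U)$ over level $\ell$ is at most $4\Psi_\ell$. If $U_0\subseteq\cdots\subseteq U_k$ are the clusters containing row $a$, then
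$$M_a=b^{-k/2}X_{U_k}+\sum_{\ell<k}b^{-\ell/2}W_{U_\ell}. \tag{12}$$

One more copy gives every entry of the vectors $X_{U_k}$ and $W_U$ with error at most $\tau$. Use the observed $X_{U_k}$ as they are. For the $W_U$, replace each observed entry of absolute value at most $2\tau$ by zero. Substitute these estimates in (12), discard the appended rows, and truncate to $[0,1]$.

An entry $x$ of $W_U$ whose observation is set to zero has $|x|\le3\tau$, and one whose observation is kept has $|x|>\tau$. In either case, by (10), its squared error is at most $3\tau h(x)$. There are at most $n^{1/3}+1$ clusters at level $k$. So the total squared error is at most
$$(k+1)\Big(\tau^2m(n^{1/3}+1)+12\tau\sum_{\ell<k}\Psi_\ell\Big).$$
The algorithm uses $T=2k+1$ copies, so $\tau^2=O(L^{3/2})$, and this expression is at most $e^{C\sqrt L\ln L}B'$. Divide by $nm$. ∎

## 5 Lower bounds

We now show that each term in the upper bounds is needed. The first two terms are needed by all estimators. This is due to Flammarion et al. [7], and we include the short argument for our normalization.

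**Proposition 10.** *There is a constant $c>0$ such that every estimator has risk at least $c(n^{-2/3}+1/m)$.*

**Proof:** Let each row be, independently and uniformly, either zero or the constant $m^{-1/2}$. This gives $n$ independent two-point Gaussian problems with separation $1$, so the expected squared error is $\Omega(n)$.

Next, split the rows into $k=\lfloor n^{1/3}\rfloor$ intervals of nearly equal length. Let column $j$ equal $(i-\omega_{ij})/k$ on interval $i$, for independent uniform bits $\omega_{ij}$. This gives $mk$ independent two-point problems with separation of order $1$, so the expected squared error is $\Omega(mk)$. ∎

For the third term, call a binary matrix a *block matrix* if its ones form a union of rectangles $I_t\times J_t$, where the $I_t$ are disjoint and the $J_t$ are disjoint. Let $\lambda=1/L$. Listing each $I_t$ consecutively shows that $\lambda$ times a block matrix belongs to $\mathcal C_{n,m}$.

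**Theorem 11.** *Assume the planted clique conjecture, and let $\epsilon>0$. No polynomial-time estimator has risk at most $N^{-1/2-\epsilon}$ for infinitely many pairs $(n,m)$. This holds even if the risk is taken only over the matrices that are $\lambda$ times a block matrix.*

A single hidden block is too small to affect the risk. We therefore surround it with many blocks of our own, chosen so that all the blocks are exchangeable. An accurate estimator must recover most of them, and it cannot tell which one we do not know. Hiding an instance among self-generated ones is a familiar device in hardness amplification; see, for example, [10].

We use two known tools. The first is a theorem of Diaconis and Freedman [4]: the colors of $s$ balls drawn without replacement from a two-colored urn of $v$ balls are within total variation distance $4s/v$ of the colors drawn with replacement. The second is a conversion from bits to Gaussians, due to Ma and Wu [13]; see also [2].

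**Lemma 12.** *Let $\mu=\sqrt2\lambda$. There is a polynomial-time random map that sends $1$ to $\mathcal N(\mu,1)$, and sends a uniform bit to within total variation distance $e^{-\Omega(L^2)}$ of $\mathcal N(0,1)$.*

**Proof:** Let $\varphi$ be the standard Gaussian density. Send $0$ to the density proportional to the positive part of $2\varphi(x)-\varphi(x-\mu)$. The negative part is supported on $x>(\ln2)/\mu$, and has mass $e^{-\Omega(L^2)}$. The density can be sampled by rejection from $\varphi$, and $L^2$ attempts all fail with probability $e^{-\Omega(L^2)}$. ∎

**Proof** (of Theorem 11): Suppose there is such an estimator. We may assume that $\epsilon<1$ is rational. Let $\delta=\epsilon/6$, and call a pair $(n,m)$ *good* if the risk bound holds for it.

We first check that every good pair with $N$ large satisfies
$$\min\{n,m\}\ge N^{1/2+5\delta}. \tag{13}$$
Let $s=\min\{n,m\}$. Consider a single block that occupies one fixed index on the short side and a uniformly random subset of the long side. This gives $N$ independent two-point problems with separation $\lambda$. The risk is therefore $\Omega(\lambda^2/s)$, which implies (13).

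Set
$$v=\lceil N^{1+\delta}\rceil,\qquad\kappa=\lfloor\sqrt N\rfloor,\qquad p=\kappa/v,\qquad k=\lfloor1/p\rfloor,\qquad q=\frac{p}{1+(k-1)p}.$$
Then $\kappa\le v^{1/2-\delta/4}$, $p=(1+o(1))N^{-1/2-\delta}$, and $p/2\le q\le p$.

Define a random matrix $M$ as follows. Independently, give each row and each column the label $t$ with probability $q$, for $t=1,\dots,k$, and otherwise no label. Let $I_t$ and $J_t$ be the rows and columns with label $t$. Let $M$ equal $\lambda$ on $\bigcup_tI_t\times J_t$ and zero elsewhere.

Call a row or column *free* if it has none of the labels $2,\dots,k$. Given the sets with those labels, each free row or column has label $1$ independently, with probability $q/(1-(k-1)q)=p$.

*The test.* Given a graph on $v$ vertices, do the following for each of the at most $2N$ pairs $(n,m)$ with maximum $N$.

1. Take the adjacency matrix between the first $n$ vertices and the next $m$. Apply Lemma 12 to each entry, obtaining $X$. With an independent standard Gaussian matrix $Z$, form $X'=(X+Z)/\sqrt2$ and $X''=(X-Z)/\sqrt2$.

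2. Draw the sets $I_t,J_t$ for $t\ge2$. Let $Y$ equal $X'$ on the entries whose row and column are both free. On the other entries $M$ is already determined; let $Y$ equal $M$ plus new standard Gaussian noise there.

3. Run the estimator on $Y$. Let $F$ equal its output $\hat M$ on the entries whose row and column are both free, and zero elsewhere.

The test reports a clique if $\langle F,X''\rangle>L\|F\|$ for some pair.

*If there is no clique.* For each pair, up to total variation distance $N^2e^{-\Omega(L^2)}$, the matrix $X''$ is standard Gaussian and independent of $F$. So the test errs with probability at most $2N\big(e^{-L^2/2}+N^2e^{-\Omega(L^2)}\big)=o(1)$.

*If there is a clique.* Consider a good pair. Let $I$ and $J$ be the rows and columns that belong to the clique. Since $(n+m)/v\to0$, the theorem of Diaconis and Freedman and Lemma 12 allow us to assume the following, at a cost of $o(1)$ in probability:

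- each row and column belongs to the clique independently with probability $p$;
- $X'$ and $X''$ are $\lambda\mathbf 1_I\mathbf 1_J^{\mathsf T}$ plus independent standard Gaussian matrices.

Take $I_1$ and $J_1$ to be the free elements of $I$ and $J$. Then $M$ has exactly the distribution defined above, and $Y$ is $M$ plus standard Gaussian noise.

Let $\Lambda=\lambda^2|I_1||J_1|$. By (13), $nq$ and $mq$ tend to infinity, so $\Lambda\ge\lambda^2nmp^2/5$ with probability $1-o(1)$.

The $k$ blocks are disjoint, and the joint distribution of the blocks and $Y$ is unchanged by permuting the labels. So the expected squared error of $\hat M$ on $I_1\times J_1$ is at most
$$nmN^{-1/2-6\delta}/k=O\big(nmp^2N^{-5\delta}\big)=o(\lambda^2nmp^2).$$
By Markov's inequality, with probability $1-o(1)$ this squared error is at most $\Lambda/4$, and also $\|\hat M-M\|^2\le nm/\sqrt N$. In that case
$$\langle F,\lambda\mathbf 1_I\mathbf 1_J^{\mathsf T}\rangle\ge\Lambda/2,\qquad\|F\|\le\sqrt\Lambda+\sqrt{nm}\,N^{-1/4}.$$
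By (13), $nm\ge N^{3/2+5\delta}$, and so
$$\frac{\langle F,\lambda\mathbf 1_I\mathbf 1_J^{\mathsf T}\rangle}{\|F\|}\ge\frac14\min\Big\{\sqrt\Lambda,\ \frac{\Lambda N^{1/4}}{\sqrt{nm}}\Big\}=\Omega\big(\lambda^2N^{\delta/2}\big).$$
This exceeds $2L$ for large $N$. The noise in $X''$ adds a standard Gaussian variable to this ratio, so the test reports a clique with probability $1-o(1)$.

Both error probabilities thus tend to zero along an infinite sequence, contradicting the conjecture. ∎

Combining our results gives the polynomial-time rate.

**Corollary 13.** *Let $\rho(n,m)=n^{-2/3}+m^{-1}+N^{-1/2}$. There is a polynomial-time estimator with risk at most $N^{o(1)}\rho(n,m)$. Under the planted clique conjecture, for every $\epsilon>0$, no polynomial-time estimator has risk at most $N^{-\epsilon}\rho(n,m)$ for infinitely many pairs $(n,m)$.*

**Proof:** For the upper bound, use Theorem 1 if $m\le n$, and Theorem 7 otherwise. For the lower bound, use Proposition 10 for the pairs with $n^{-2/3}+m^{-1}\ge N^{-1/2}$, and Theorem 11 for the others. ∎

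Theorem 11 also applies to another model. A matrix in $[0,1]^{n\times n}$ has *permutation rank* at most two if it is a sum of two nonnegative matrices, each of which becomes nondecreasing along rows and columns after its own permutations of the rows and columns.

Shah et al. [19] studied the estimation of such a matrix from one Bernoulli observation of each entry. They showed that the minimax risk is $1/n$ up to logarithmic factors, and that singular value thresholding has risk $O(n^{-1/2})$. The latter exponent cannot be improved.

**Corollary 14.** *Under the planted clique conjecture, for every $\epsilon>0$, no polynomial-time estimator for matrices of permutation rank at most two has risk at most $n^{-1/2-\epsilon}$ for infinitely many $n$.*

**Proof:** Let $Y$ be $\lambda W$ plus standard Gaussian noise, for a block matrix $W$ with $k$ blocks. The bits $\mathbf 1[Y_{aj}>0]$ are independent, with means $P_{aj}=1/2+\lambda'W_{aj}$, for a known $\lambda'\in[\lambda/3,\lambda/2]$.

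Let $f(a)$ be the index of the block containing row $a$, or $0$ if there is none. Let $g(j)$ be the index of the block containing column $j$, or $k+1$ if there is none. Then
$$P_{aj}=\Big(\frac14-\frac{\lambda'}2+\lambda'\mathbf 1[f(a)\ge g(j)]\Big)+\Big(\frac14-\frac{\lambda'}2+\lambda'\mathbf 1[f(a)\le g(j)]\Big),$$
so $P$ has permutation rank at most two. An estimate $\hat P$ gives the estimate $(\lambda/\lambda')(\hat P-1/2)$ of $\lambda W$, with at most nine times the squared error. Apply Theorem 11. ∎

Table 1 collects the resulting exponents for seriation.

| Shape $m=n^\alpha$ | Minimax | Polynomial time | Singular value thresholding bound |
|---|---|---|---|
| $0<\alpha\le1/2$ | $n^{-\alpha}$ | $n^{-\alpha}$ | $n^{-\alpha/2}$ |
| $1/2<\alpha\le2/3$ | $n^{-\alpha}$ | $n^{-1/2}$ | $n^{-\alpha/2}$ |
| $2/3<\alpha\le1$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-\alpha/2}$ |
| $1<\alpha<4/3$ | $n^{-2/3}$ | $n^{-\alpha/2}$ | $n^{-1/2}$ |
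| $\alpha\ge4/3$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-1/2}$ |

*Table 1: Risk over $\mathcal C_{n,m}$, up to factors $n^{o(1)}$. Every rate in the third column is attained unconditionally. For $1/2<\alpha<4/3$, its optimality depends on the planted clique conjecture.*
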